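# A SHORT PROOF OF CONVERGENCE AND GENERALIZATION FOR FEDAVG IN THE SIGNAL–NOISE MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated Averaging (FedAvg) trains a shared model by alternating local gradient steps with averaging. Huang, Shi, Cai and Suzuki (2024) stated convergence and generalization guarantees for FedAvg on a two-layer ReLU convolutional network. We give a short, self-contained analysis that follows one number per training sample, its accumulated loss derivative. A single induction shows that these numbers stay within a factor 24 of each other at all times. This yields the convergence theorem and the test error lower bound in full, under weaker assumptions. The test error upper bound is false as printed, because it omits the contribution of the random initialization. We give a counterexample and prove upper and lower bounds whose exponents match up to constants. They recover the printed bound under an explicit condition on the initialization and show that the condition is needed.

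## 1 INTRODUCTION

In Federated Learning (FL), several clients train one model without pooling their data. The basic algorithm is FedAvg (McMahan et al., 2017). To explain why communication helps, Huang et al. (2024) study $K$ clients with $\bar n$ samples each. Every input consists of a signal patch of norm $\|\mu\|$ and a Gaussian noise patch of strength $\sigma_p$ in dimension $d$. Let $\chi_k$ count the clients whose signal equals that of client $k$, and put

$$Q_k=\frac{\bar n\chi_k^2\|\mu\|^4}{K\sigma_p^4d}.$$

Their main result (Theorems 4.3 and 4.4 there) makes three claims about a network of width $m$ trained with learning rate $\eta$.

1. The training loss reaches $\epsilon$ within $T=\widetilde\Theta\big((K+K^2/\epsilon)\,\bar nm/(\eta\sigma_p^2d)\big)$ steps.
2. If $Q_k$ is large, the test error of client $k$ is at most $\exp(-cQ_k)$ at some time $t\le T$.
3. Otherwise, if $\bar n\|\mu\|^4/(\sigma_p^4d)=O(1)$, the test error is $\Omega(1)$.

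Their argument tracks three families of coefficients for every filter through two stages of training. It takes a descent inequality from Cao et al. (2022) and the test error analysis from Kou et al. (2023a).

This paper contributes the following.

- **A one-stage proof.** The analysis of training is one induction on scalars, followed by a counting argument. It needs no reference solution, descent inequality, time horizon or lower bound on the initialization scale. It imports only textbook concentration inequalities.
- **Claims 1 and 3 in full.** We prove both at a common iterate, without assuming that $K$ or the number of local steps is bounded.
- **The correct form of claim 2.** This claim fails in part of its stated parameter range, so it cannot be proved as printed. We determine the true exponent at every iterate with training loss at most $0.1$.

## 2 RELATED WORK

**Feature Learning Theory.** The expansion of filters along signal and noise vectors is due to Cao et al. (2022). Kou et al. (2023a) treat centralized ReLU networks with a two-stage analysis and a uniform bound on ratios of loss derivatives. From them we take the persistence of initially active filters and the use of Gaussian concentration for the test error.

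The closest precedent for our induction is the automatic balance lemma of Kou, Chen and Gu (2023b). It compares coefficients multiplicatively, at all times, for centralized gradient descent on nearly orthogonal data. George et al. (2023) analyze hinge loss training by counting updates. They also bound the test error from below by comparing an input with its negative. We use both ideas.

**Theoretical Analysis of FL.** Bao et al. (2024) study the benefit of local steps through feature learning. Jhunjhunwala et al. (2025) analyze FedAvg with a single signal and heterogeneous labels, using two stages and a polynomial time horizon. Li et al. (2026) extend the setting of Huang et al. to decentralized training, using a coefficient induction and a descent inequality. Their sufficient conditions for small test error already contain initialization terms.

Our additions are a balance argument that tolerates large movements of the local models within a round, the resulting short proof, and the matching dependence on initialization and width.

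## 3 PRELIMINARY

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.2 Data Model

Fix $M\le d/2$ orthogonal vectors in $\mathbb R^d$ of common norm $\|\mu\|>0$. Let $P$ be the projection onto their orthogonal complement. (The bound on $M$ is implicit in Lemma A.1 of Huang et al.) Client $k\in[K]$ is assigned one of these vectors, $\mu_k$, and we condition on the assignment. Thus $\chi_k=\#\{k':\mu_{k'}=\mu_k\}$.

Under $\mathcal D_k$, the label $y$ is uniform on $\{\pm1\}$ and the input is $x=(y\mu_k,\xi)$, where $\xi\sim\mathcal N(0,\sigma_p^2P)$ is independent of $y$. Each client draws $\bar n$ samples, all independently. We index the $n=K\bar n$ samples by $i\in[n]$ and write $k(i)$ for the owner of sample $i$.

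### 3.3 Neural network model

The matrix $W\in\mathbb R^{2m\times d}$ has rows $w_{j,r}$, for $j\in\{\pm1\}$ and $r\in[m]$. With $\sigma(z)=\max\{z,0\}$, set

$$F(W,v)=\frac1m\sum_{j,r}j\,\sigma(\langle w_{j,r},v\rangle),\qquad f(W,x)=F(W,x^{(1)})+F(W,x^{(2)}).$$

All clients start from one matrix $W^{(0)}$, independent of the data, with independent $\mathcal N(0,\sigma_0^2)$ entries. Any convention $\sigma'(0)\in[0,1]$ is allowed.

### 3.4 Objective function and FedAvg

Let $\ell(z)=\log(1+e^{-z})$ and $\phi(z)=-\ell'(z)=1/(1+e^z)$. Write $W_k^{(t)}$ for the model of client $k$ at time $t$, and put $g_i^{(t)}=\phi\big(y_if(W_{k(i)}^{(t)},x_i)\big)\in(0,1)$. A local gradient step adds to $w_{k,j,r}^{(t)}$ the vector

$$\frac{\eta j}{\bar nm}\sum_{i:\,k(i)=k}g_i^{(t)}\Big[\sigma'(\langle w_{k,j,r}^{(t)},y_i\mu_k\rangle)\,\mu_k+\sigma'(\langle w_{k,j,r}^{(t)},\xi_i\rangle)\,y_i\xi_i\Big].\tag{1}$$

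After every $E$ steps, all models are replaced by their average. We define $\overline W^{(t)}=K^{-1}\sum_kW_k^{(t)}$ for every $t$, so $W_k^{(t)}=\overline W^{(t)}$ at the communication times $0,E,2E,\dots$. The training loss and test error are

$$L_t=\frac1n\sum_i\ell\big(y_if(\overline W^{(t)},x_i)\big),\qquad \mathrm{err}_k(t)=\mathbb P_{(x,y)\sim\mathcal D_k}\big[yf(\overline W^{(t)},x)<0\big].$$

## 4 MAIN RESULTS

### 4.1 One counter per sample

Put $q=\sigma_p^2(d-M)\in[\sigma_p^2d/2,\sigma_p^2d]$ and $h=\eta q/(nm)$. Given $t$, let $\tau=E\lfloor t/E\rfloor$ be the latest communication time. Define

$$a_i^{(t)}=h\sum_{s<t}g_i^{(s)},\qquad b_i^{(t)}=a_i^{(\tau)}+K\big(a_i^{(t)}-a_i^{(\tau)}\big),\qquad A_t=\max_ia_i^{(t)}.$$

The *counter* $a_i^{(t)}$ is the weight of sample $i$ in the averaged model. Its weight in its owner's model is $b_i^{(t)}\ge a_i^{(t)}$.

**Lemma 4.1.** *Let $W$ be $\overline W^{(t)}$ or $W_k^{(t)}$. In the first case put $\lambda_l=a_l^{(t)}$. In the second put $\lambda_l=b_l^{(t)}$ if $k(l)=k$, and $\lambda_l=a_l^{(\tau)}$ otherwise. Then $\sum_l\lambda_l\le2nA_t$ and*

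$$w_{j,r}=w_{j,r}^{(0)}+\frac jq\sum_{l=1}^n\big(\gamma_{j,r,l}\,\mu_{k(l)}+\rho_{j,r,l}\,y_l\xi_l\big),\qquad\gamma_{j,r,l},\rho_{j,r,l}\in[0,\lambda_l].\tag{2}$$

*If $\langle w_{k(l),j,r}^{(s)},\xi_l\rangle>0$ for all $s<t$, then $\rho_{j,r,l}=\lambda_l$. The same holds for $\gamma_{j,r,l}$ with $y_l\mu_{k(l)}$ in place of $\xi_l$.*

The proof is in Appendix A.

### 4.2 Convergence and generalization of FedAvg

**Assumption 4.2.** *We have $d\ge3$ and, for a sufficiently large absolute constant $B$:*

1. $d\ge B\max\{n^2\log d,\ n\|\mu\|^2/\sigma_p^2\}$;
2. $\bar n,m\ge B\log d$;
3. $0<\eta\le nm/(E\sigma_p^2d)$ *and* $0<\sigma_0^2\sigma_p^2d\le\min\{m,n\}/(B\log d)$.

Assumption 4.2 of Huang et al. implies this one, with its unspecified logarithmic factors chosen suitably, as usual. They require $d=\widetilde\Omega(\max\{n^2,Kn\|\mu\|^2/\sigma_p^2\})$, polylogarithmic lower bounds on $\bar n$ and $m$, $\eta=\widetilde O(K/(E\sigma_p^2d))$, and $\sigma_0^2\sigma_p^2d=\widetilde O(1)$. We do not use their condition $\sigma_0\ge\widetilde\Theta(n)/(\sigma_pd)$. Note that item 3 gives $Eh\le1$.

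Under Assumption 4.2, the next three results hold on a single event of probability at least $1-1/d$.

**Theorem 4.3 (Convergence).** *For every $\epsilon\in(0,1]$, we have $L_t\le\epsilon$ at some communication time*

$$t\le C\max\Big\{\frac{nm}{\eta\sigma_p^2d},\,KE\Big\}\frac{\log(e/\epsilon)}\epsilon\le C\,\frac{K^2\bar nm}{\eta\sigma_p^2d}\cdot\frac{\log(e/\epsilon)}\epsilon.$$

This is claim 1, whose $\widetilde\Theta$ also hides powers of $\log(1/\epsilon)$. The test error depends on one more parameter, the normalized initialization scale

$$\theta=\frac{\sigma_0\sigma_pd}{\sqrt{nm}}.$$

**Theorem 4.4 (Generalization).** *For every client $k$ and every $t$ with $L_t\le0.1$,*

$$c\,e^{-C\Gamma}\le\mathrm{err}_k(t)\le2e^{-c\Gamma},\qquad\text{where }\ \Gamma=\frac{Q_k}{\big(1+\theta/\log(1/L_t)\big)^2}.$$

Applying Theorem 4.3 with $\epsilon/10$, and then Theorem 4.4, gives the form stated by Huang et al.

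**Corollary 4.5.** *For every $\epsilon\in(0,1]$ there is a communication time $t=\widetilde O\big(K^2\bar nm/(\eta\epsilon\sigma_p^2d)\big)$ with $L_t\le\epsilon$ at which the following hold for all $k$.*

- *If $Q_k=O(1)$, then $\mathrm{err}_k(t)=\Omega(1)$.*
- *If $\theta=O(\log(e/\epsilon))$ and $Q_k$ exceeds a large enough constant, then $\mathrm{err}_k(t)\le\exp(-\Omega(Q_k))$.*

The first item is claim 3 without its additional hypothesis. The second is claim 2 with a condition on $\theta$. This condition holds for every admissible $\sigma_0$ once $\epsilon$ is small enough, and for every $\epsilon$ if $\sigma_0\le\sqrt{nm}/(\sigma_pd)$.

Theorem 4.4 shows that the condition is sharp in the following sense. When $Q_k$ is large and $L_t\le0.1$, the error is $\exp(-\Omega(Q_k))$ if and only if $\theta=O(\log(1/L_t))$. Choosing another time $t\le T$ does not rescue the unconditional claim.

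**Proposition 4.6 (Counterexample to claim 2).** *Take $K=2$, $M=E=1$, $\sigma_p=1$, $\|\mu\|^2=d^{2/3}$, $\sigma_0=d^{-2/3}$, $\eta=d^{-2}$ and $\bar n=m=\lceil\log^\alpha d\rceil$, for any fixed $\alpha\ge2$. For large $d$, with probability at least $1-1/d$, we have $\mathrm{err}_k(t)\ge c$ for both clients and all $t\le d^{1.1}$.*

These parameters meet the conditions of Huang et al. on $d$, $\eta$ and $\sigma_0$ with a power of $d$ to spare. They give $Q_k=2\bar nd^{1/3}\to\infty$ and, for fixed $\epsilon$, $T=\widetilde\Theta(d)$. The discrepancy comes from inequality (31) of their paper, which bounds the norm of a filter without accounting for its initial value.

Local training is the case $K=E=1$, where $Q_k=\bar n\|\mu\|^4/(\sigma_p^4d)$. For small $\theta$, communication therefore multiplies the error exponent by $\chi_k^2/K$ up to constants, as Huang et al. assert.

## 5 PROOF SKETCH

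The results follow from two lemmas, both valid on the event of Lemma B.1. Appendix B contains the complete proofs.

### 5.1 Balanced counters for convergence

Let $J_i=\{r:\langle w_{y_i,r}^{(0)},\xi_i\rangle>0\}$.

**Lemma 5.1.** *For all $t\ge0$ and $i\in[n]$:*

*(i) $A_t\le24a_i^{(t)}$;*

*(ii) $\langle w_{k(i),y_i,r}^{(t)},\xi_i\rangle>0$ for all $r\in J_i$;*

*(iii) for $(W,\lambda_i)$ equal to $(\overline W^{(t)},a_i^{(t)})$ or $(W_{k(i)}^{(t)},b_i^{(t)})$,*

$$\lambda_i/4-1\le y_if(W,x_i)\le3\lambda_i+1.$$

While the counters are balanced, interference between samples is small, so each margin is comparable to its own counter. A sample whose counter runs ahead then has a small loss derivative, which preserves the balance.

Convergence follows by counting, as for the perceptron. A loss above $\epsilon$ forces the counters to grow, and counters of order $\log(1/\epsilon)$ force the loss below $\epsilon$.

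### 5.2 Signal and noise on a test point

Fix $k$ and $t$. The scales of the learned signal, the initial noise and the memorized noise are

$$S=A_t\frac{\bar n\chi_k\|\mu\|^2}{\sigma_p^2d},\qquad N_0=\sigma_0\sigma_p\sqrt{d/m},\qquad N_1=A_t\sqrt{n/d}.$$

Put $N=N_0+N_1$.

**Lemma 5.2.** *For all $k$ and $t$, $\mathrm{err}_k(t)\ge c\exp(-CS^2/N^2)$. If $A_t\ge1/5$, then also $\mathrm{err}_k(t)\le2\exp(-cS^2/N^2)$.*

The upper bound is Gaussian concentration. The lower bound uses the fact that the odd part of the network is linear.

## 6 CONCLUSION

In this model, both the convergence and the generalization of FedAvg follow from the balance of the accumulated loss derivatives. The argument also identifies the initialization term missing from the published test error bound. Like the original result, it concerns full-batch local steps, noiseless labels and nearly orthogonal noise patches.

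## A COMPLETE PROOF FOR THE DECOMPOSITION

*Proof of Lemma 4.1.* The prefactor in (1) is $jKh/q$, and communication preserves the average of the models. Summing (1) over clients and times gives (2) for $\overline W^{(t)}$, with

$$\rho_{j,r,l}=h\sum_{s<t}g_l^{(s)}\sigma'(\langle w_{k(l),j,r}^{(s)},\xi_l\rangle).$$

The formula for $\gamma_{j,r,l}$ has $y_l\mu_{k(l)}$ in place of $\xi_l$. For $W_k^{(t)}$, the terms with $s\ge\tau$ are multiplied by $K$ if $k(l)=k$ and are deleted otherwise. The bounds and the equality cases follow from the values of $\sigma'$. Finally, $b_l^{(t)}\le KA_t$, so $\sum_l\lambda_l\le\bar nKA_t+nA_t=2nA_t$. ∎

## B COMPLETE PROOF FOR THE MAIN RESULTS

### B.1 Data and initialization

We use four standard facts. The first three are in Boucheron et al. (2013), and the last is in Davidson and Szarek (2001).

- **Hoeffding.** $\mathbb P[\mathrm{Bin}(p,1/2)<p/3]\le e^{-p/18}$.
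- **Bernstein.** Let $Z,Z'$ be independent standard normals. An average of $p$ independent copies of $Z^2$, or of $ZZ'$, deviates from its mean by more than $s\in(0,1]$ with probability at most $2e^{-cps^2}$.
- **Gaussian concentration.** A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $s\ge0$ with probability at most $e^{-s^2/(2\Lambda^2)}$.
- **Gaussian matrices.** A standard Gaussian $p\times d$ matrix has norm above $\sqrt p+\sqrt d+s$ with probability at most $e^{-s^2/2}$.

By Cauchy–Schwarz,

$$|F(W,v)-F(W',v')|\le\sqrt{2/m}\,\|Wv-W'v'\|.\tag{3}$$

Set $\kappa=10^{-4}$, $V=\mathrm{span}\{\xi_1,\dots,\xi_n\}$ and $u_0=\frac1m\sum_{j,r}jPw_{j,r}^{(0)}$.

**Lemma B.1.** *Under Assumption 4.2, with probability at least $1-1/d$, the following hold for all indices.*

*(a) $|\langle\xi_i,\xi_l\rangle/q-\mathbf 1\{i=l\}|\le\kappa/n$ and $\|\mu\|^2/q\le\kappa/n$.*

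*(b) For each $j$ and each $v\in\{\xi_i,\pm\mu_k\}$, at least $m/3$ indices $r$ satisfy $\langle w_{j,r}^{(0)},v\rangle>0$. Each client has at least $\bar n/3$ samples of each label.*

*(c) $|f(W^{(0)},x_i)|\le1$, $\ |F(W^{(0)},\pm\mu_k)|\le N_0$ and $|\mathbb E_\xi F(W^{(0)},\xi)|\le N_0$.*

*(d) $\|W^{(0)}\|\le2\sigma_0(\sqrt d+\sqrt m)$, $\ \sigma_p\|u_0\|\le2N_0$ and $\sigma_p\,\mathrm{dist}(u_0,V)\ge N_0/2$.*

*Proof.* We exclude $n^2+O(n)\le d$ events, each of probability at most $2d^{-4}$ when $B$ is large. Part (a) follows from Bernstein's inequality and Assumption 4.2(1). Part (b) follows from Hoeffding's inequality.

For (c), condition on the data. For fixed $v$, the variable $F(W^{(0)},v)$ has mean zero. By (3) it is $\sqrt{2/m}\,\|v\|$-Lipschitz in the entries of $W^{(0)}$. Hence, except with probability $2d^{-4}$,

$$|F(W^{(0)},v)|\le4\sigma_0\|v\|\sqrt{(\log d)/m}.$$

The right side is at most $N_0$ for $v=\pm\mu_k$, and at most $8N_0\sqrt{\log d}$ for $v=\xi_i$. Since $N_0^2\le1/(B\log d)$, the first two bounds follow. Next,

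$$\mathbb E_\xi F(W^{(0)},\xi)=\frac{\sigma_p}{\sqrt{2\pi}\,m}\sum_{j,r}j\|Pw_{j,r}^{(0)}\|$$

has mean zero and is $\sigma_p\sqrt{2/m}$-Lipschitz. The same argument bounds its absolute value by $4\sigma_0\sigma_p\sqrt{(\log d)/m}\le N_0$.

For (d), use the matrix bound with $s=\sqrt d$. The vector $u_0\sim\mathcal N(0,2\sigma_0^2P/m)$ is independent of $V$. So $\|u_0\|^2$ and $\mathrm{dist}(u_0,V)^2$ are $2\sigma_0^2/m$ times chi-squared variables with $d-M\le d$ and $d-M-n\ge d/4$ degrees of freedom. By Bernstein's inequality, the first variable is at most $2d$ and the second is at least $d/8$. ∎

From now on, the training data and initialization are fixed in this event.

### B.2 Balance and convergence

The function $\phi$ is decreasing, and

$$\phi(z-s)\le e^s\phi(z)\qquad(s\ge0).\tag{4}$$

*Proof of Lemma 5.1.* Part (i) is trivial at $t=0$. Assume (i) at time $t$ and all three parts at earlier times.

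**Parts (ii) and (iii) at time $t$.** Take either pair $(W,\lambda_i)$ in (iii). By (i), $2\kappa A_t\le\lambda_i/48$. Lemma 4.1 and Lemma B.1(a) therefore give

$$\big|\langle w_{j,r}-w_{j,r}^{(0)},\xi_i\rangle-jy_i\rho_{j,r,i}\big|\le\frac{\lambda_i}{48},\qquad\big|\langle w_{j,r}-w_{j,r}^{(0)},\mu_{k(i)}\rangle\big|\le\frac{\lambda_i}{48}.\tag{5}$$

For $r\in J_i$, part (ii) at earlier times gives $\rho_{y_i,r,i}=\lambda_i$. Then (5) gives (ii) at time $t$.

Write $z_{j,r}=\langle w_{j,r}^{(0)},\xi_i\rangle$. By (5), the change of margin $y_if(W,x_i)-y_if(W^{(0)},x_i)$ is within $\lambda_i/12$ of

$$\frac1m\sum_{j,r}jy_i\big[\sigma(z_{j,r}+jy_i\rho_{j,r,i})-\sigma(z_{j,r})\big].$$

Each of the $2m$ summands lies in $[0,\lambda_i]$. Those with $j=y_i$ and $r\in J_i$ equal $\lambda_i$, and there are at least $m/3$ of them. So the display lies in $[\lambda_i/3,2\lambda_i]$. Since $|f(W^{(0)},x_i)|\le1$, part (iii) follows.

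**Part (i) at time $t+1$.** Fix samples $i,l$ and times $s,s'\le t$. If $b_l^{(s)}\ge12b_i^{(s')}-1$, then by (iii) the local margin of $l$ at time $s$ is at least that of $i$ at time $s'$ minus $9/4$. As $e^{9/4}<12$, (4) yields

$$b_l^{(s)}\ge12b_i^{(s')}-1\quad\Longrightarrow\quad g_l^{(s)}\le12g_i^{(s')}.\tag{6}$$

Let $\tau=E\lfloor t/E\rfloor$. If $a_l^{(\tau)}<12a_i^{(\tau)}-1$, then $a_l^{(t+1)}\le a_l^{(\tau)}+Eh\le12a_i^{(t+1)}$, which suffices.

Otherwise, put $D_s=\sum_{\tau\le s'<s}\big(g_l^{(s')}-12g_i^{(s')}\big)$, so that $D_\tau=0$. For $\tau\le s\le t$ there are two possibilities.

- If $D_s\ge0$, then $b_l^{(s)}-12b_i^{(s)}=a_l^{(\tau)}-12a_i^{(\tau)}+KhD_s\ge-1$. By (6), $D_{s+1}\le D_s$.
- If $D_s<0$, then $D_{s+1}\le g_l^{(s)}\le12g_i^{(\tau)}$. Here (6) applies because $b_l^{(s)}\ge a_l^{(\tau)}\ge12b_i^{(\tau)}-1$.

Hence $D_{t+1}\le12g_i^{(\tau)}$, which implies $\sum_{s=\tau}^tg_l^{(s)}\le24\sum_{s=\tau}^tg_i^{(s)}$. Multiplying by $h$ and adding $a_l^{(\tau)}\le24a_i^{(\tau)}$ gives $a_l^{(t+1)}\le24a_i^{(t+1)}$. ∎

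We have $\ell(z)\le e^{-z}$ for all $z$, and $\ell(z)\ge e^{-z}/2$ for $z\ge0$. Lemma 5.1 therefore gives

$$\tfrac12e^{-1-3A_t}\le L_t\le e^{1-A_t/96}.\tag{7}$$

*Proof of Theorem 4.3.* Consider the round that starts at a communication time $\tau$. By (1) and Lemma B.1(a), one local step changes the margin of each of that client's samples by at most $2Kh(1+2\kappa)\le3Kh$. By (4), $g_i^{(\tau+s)}\ge e^{-3}g_i^{(\tau)}$ for every integer $s$ with $0\le s\le\min\{E-1,1/(Kh)\}$. There are at least $\min\{E,1/(Kh)\}$ such integers.

All margins at time $\tau$ are at least $-1$, and $\ell(z)\le e^{-z}\le4\phi(z)$ for $z\ge-1$. Hence $\frac1n\sum_ig_i^{(\tau)}\ge L_\tau/4$. Since $4e^3<81$, the round raises the mean counter by at least $\min\{Eh,1/K\}L_\tau/81$.

If the loss exceeds $\epsilon$ at all of the times $0,E,\dots,RE$, then by (7)

$$\frac{R\epsilon}{81}\min\{Eh,1/K\}\le A_{RE}\le96\log(e/\epsilon).$$

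Thus $(R+1)E\le C\max\{1/h,KE\}\,\epsilon^{-1}\log(e/\epsilon)$, which proves the first bound. The second follows from $E\le nm/(\eta\sigma_p^2d)$. ∎

### B.3 Test error

*Proof of Lemma 5.2.* Let $W=\overline W^{(t)}$ and abbreviate $F(v)=F(W,v)$. The margin of a test point is $\beta_y+yF(\xi)$, where $\beta_y=yF(y\mu_k)$.

**Signal.** By (2),

$$\langle w_{j,r},y\mu_k\rangle=\langle w_{j,r}^{(0)},y\mu_k\rangle+jy\,\frac{\|\mu\|^2}q\sum_{l:\,\mu_{k(l)}=\mu_k}\gamma_{j,r,l}.\tag{8}$$

So each summand $jy\,\sigma(\langle w_{j,r},y\mu_k\rangle)$ of $m\beta_y$ exceeds its initial value by an amount in $[0,2S]$.

Suppose $j=y$ and $\langle w_{y,r}^{(0)},y\mu_k\rangle>0$, which holds for at least $m/3$ indices $r$. Identity (8) also holds for every client model, so this inner product stays positive at all clients and times. Therefore $\gamma_{y,r,l}=a_l^{(t)}\ge A_t/24$ for every sample with label $y$ and signal $\mu_k$. There are at least $\bar n\chi_k/3$ such samples, so the summand has grown by at least $S/72$. With Lemma B.1(c),

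$$S/216-N_0\le\beta_y\le4S+N_0.\tag{9}$$

**Noise.** By Lemma B.1(a), the Gram matrix of $\xi_1,\dots,\xi_n$ is within $\kappa q$ of $qI$ in spectral norm. Its eigenvalues thus lie in $[q/2,2q]$. In particular, (2) gives

$$\sigma_p\|P(w_{j,r}-w_{j,r}^{(0)})\|\le\sigma_pA_t\sqrt{2n/q}\le2N_1.\tag{10}$$

**Upper bound.** By (10) and Lemma B.1(c), $|\mathbb EF(\xi)|\le N_0+4N_1$. Given $y$, the test margin therefore has mean at least $S/216-5N$.

Write $\xi=\sigma_pPz$ with $z$ standard Gaussian. By (3), (10) and Lemma B.1(d), the margin is Lipschitz in $z$ with constant at most

$$\sigma_p\sqrt{2/m}\,\|WP\|\le3(N_0+\sigma_0\sigma_p)+4N_1\le19N.$$

The last step uses $\sigma_0\sigma_p\le\sqrt{n/d}\le5N_1$, which follows from Assumption 4.2(3) and $A_t\ge1/5$. If $S\ge2160N$, the mean is at least $S/432$, and Gaussian concentration gives $\mathrm{err}_k(t)\le\exp(-cS^2/N^2)$. If $S<2160N$, the claimed bound exceeds 1 for small enough $c$.

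**Lower bound.** Since $\sigma(z)-\sigma(-z)=z$, we have $F(\xi)-F(-\xi)=\langle u,\xi\rangle$, where

$$u=\frac1m\sum_{j,r}jPw_{j,r}=u_0+\frac1q\sum_l\Big(\frac1m\sum_{j,r}\rho_{j,r,l}\Big)y_l\xi_l.$$

By Lemma 5.1(i) and (ii), each bracket is at least $a_l^{(t)}/3\ge A_t/72$. The Gram matrix bound gives $\sigma_p\|u-u_0\|\ge N_1/102$. As $u-u_0\in V$, Lemma B.1(d) yields

$$\sigma_p\|u\|\ge\max\{N_0/2,\ N_1/102-2N_0\}\ge cN.$$

Put $\beta=4S+N_0$. By (9), the test point is misclassified whenever $yF(\xi)<-\beta$. The label is a uniform sign independent of $\xi$, and $\xi$ has the same law as $-\xi$. So, with $Z$ standard normal,

$$\mathrm{err}_k(t)\ge\tfrac12\mathbb P\big[|F(\xi)|>\beta\big]\ge\tfrac14\mathbb P\big[|\langle u,\xi\rangle|>2\beta\big]\ge\tfrac14\mathbb P\big[|Z|>C(1+S/N)\big].$$

The right side is at least $c\exp(-CS^2/N^2)$. ∎

*Proof of Theorem 4.4.* If $L_t\le0.1$, then (7) gives $A_t\ge(\log5-1)/3>1/5$ and $c\log(1/L_t)\le A_t\le C\log(1/L_t)$. By definition, $S/N_1=\sqrt{Q_k}$ and $N_0/N_1=\theta/A_t$. Hence

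$$\frac{S^2}{N^2}=\frac{Q_k}{(1+\theta/A_t)^2}\in[c\Gamma,C\Gamma],$$

and Lemma 5.2 applies. ∎

*Proof of Proposition 4.6.* Assumption 4.2 holds for large $d$, and $h\le1/d$. For $t\le d^{1.1}$ we have $A_t\le ht\le d^{0.1}$, so $S\le nd^{0.1-1/3}$. On the other hand, $N\ge N_0=d^{-1/6}m^{-1/2}$. Thus $S/N\le n\sqrt m\,d^{-1/15}\to0$ uniformly in these $t$. The lower bound of Lemma 5.2 gives $\mathrm{err}_k(t)\ge c$. ∎
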